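# HOW TRACTABLE ARE RATIONAL RELAXATIONS OF SIGMOID-LIKE NETWORKS? A SHARP THRESHOLD AT $\sqrt{\pi\cdot\text{depth}}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rational relaxations turn robustness verification of sigmoid-like networks into an algebraic problem indexed by an order $k$. That problem is still non-convex, and it is currently passed to a global solver. We ask how much of the radius certified by the relaxation can be recovered in polynomial time. At order $k=1$, we show that the certified region is convex and is controlled by explicit ellipsoids. For networks with $m$ hidden layers, this yields an algorithm that approximates the certified $l_\infty$ radius within a factor $\sqrt{\pi(m+1)}$, whatever the width, input dimension and weights. The factor is asymptotically optimal, including its constant: for every $\delta>0$ and all large $m$, achieving $(1-\delta)\sqrt{\pi m}$ is NP-hard. At every order $k\ge2$, achieving any constant factor is NP-hard, already for one hidden layer.

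## 1 INTRODUCTION

A neural network (NN) that classifies an input correctly may misclassify inputs very close to it. Formal verification rules this out on a whole ball, and the radius of that ball measures the strength of the guarantee. Exact verification is intractable in general (Katz et al., 2017), so most verifiers replace each activation by a lower and an upper bound.

These bounds are usually linear. For the logistic sigmoid and the hyperbolic tangent, Anonymous (2027) instead introduces rational bounds of increasing order $k$, which converge to the activation. Their verifier, Syrt, composes the bounds through the network and gives the resulting non-convex problem to a general solver with a time limit. The lowest order is the most frequent one in their experiments. On one benchmark, raising the order makes the results worse, because the solver times out with a weaker bound.

Precision can therefore be lost twice: when the network is relaxed, and when the relaxation is solved. The convergence theorem of Anonymous (2027) addresses the first loss. We study the second.

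> *How much of the radius certified by the order-$k$ relaxation can a polynomial-time algorithm recover?*

For $k=1$, the answer is a fraction of about $1/\sqrt{\pi m}$, where $m$ is the number of hidden layers. For $k\ge2$, no fraction depending only on the depth can be guaranteed unless P = NP. We make three contributions:

1. We determine the shape of the region certified at order one. It is convex, and its symmetric part agrees with an explicit intersection of ellipsoids up to a factor $\sqrt{2m+1}$. This factor is asymptotically sharp.

2. We derive a polynomial-time verifier. It decides order-one certifiability of $l_1$ balls exactly. It approximates the certified $l_2$ radius within $\sqrt{2(m+1)}$ and the certified $l_\infty$ radius within $\sqrt{\pi(m+1)}$.

3. We prove a matching NP-hardness bound of $(1-o(1))\sqrt{\pi m}$ for $l_\infty$, and we rule out every constant factor at all higher orders.

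## 2 Related Work

The relaxations studied here are those of Anonymous (2027). We know of no earlier approximation guarantee or hardness result for them. Other certificates use linear bounds (Zhang et al., 2018; 2022), semidefinite programs (Raghunathan et al., 2018), curvature bounds (Singla & Feizi, 2020), or Taylor models with a remainder bound (Entesari & Fazlyab, 2026). Our verifier also uses Hessians, but it evaluates them at a single point and needs no remainder bound. Weng et al. (2018) prove inapproximability of the true $l_1$ radius of ReLU networks, which is a different quantity.

The closest mathematical results concern the largest cube inside a convex set. For a centered ellipsoid, Nesterov (1998) achieves the ratio $\sqrt{\pi/2}$, and Briët et al. (2015) show that improving it is NP-hard. For a linear matrix inequality, the matrix cube theorem gives a ratio of order the square root of the rank of the coefficient matrices (Ben-Tal & Nemirovski, 2002; see also Helton et al., 2019). With one hidden layer, that theorem applies to our problem through a Schur complement and gives $O(\sqrt{\text{width}})$. Our ratio is independent of the width at every depth.

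Our hardness proof borrows three ideas: the $2/\pi$ test of Khot & Naor (2009) and Briët et al. (2015), gap amplification by tensoring operator norms (Bhaskara & Vijayaraghavan, 2011), and a testing condition modeled on Carleson embeddings on trees (Nazarov et al., 1999). The new step is a recursive construction that makes the gap grow with depth at exactly the rate allowed by the algorithm.

## 3 Preliminaries

**Neural Networks** An NN $f$ has $d$ inputs, $m$ hidden layers, weights $W^{(\ell)}$ and biases $b^{(\ell)}$, and an affine output layer $m+1$. We translate the input under examination to the origin and denote its class by $t$. We work with $\tanh$. The identity $\mathrm{sigmoid}(y)=(1+\tanh(y/2))/2$ also carries the relaxations of one activation to those of the other, so all results hold for both.

**Rational Relaxations** Let $T_k(s)=\sum_{i=0}^{2k-1}s^i/i!$. For a neuron with expansion point $c$, the bounds of Anonymous (2027, Theorem 4.3) are
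$$\sigma_l(y,k)=1-\frac{2}{D_l(y)},\qquad \sigma_u(y,k)=\frac{2}{D_u(y)}-1,$$
where $D_l(y)=1+e^{2c}T_k(2y-2c)$ and $D_u(y)=1+e^{-2c}T_k(2c-2y)$. Since $T_k(s)\le e^s$ on $\mathbb R$, each bound is valid wherever its denominator is positive.

The bounds are propagated as functions of the input $x$, as in Figure 2 of that paper. Write $W_+$ and $W_-$ for the positive and negative entries of $W$. Starting from $x_l^{(1)}=x_u^{(1)}=x$, set
$$\begin{aligned}
x_l^{(\ell+1)}&=\sigma_l\big(W_+^{(\ell)}x_l^{(\ell)}+W_-^{(\ell)}x_u^{(\ell)}+b^{(\ell)},\,k\big),\\
x_u^{(\ell+1)}&=\sigma_u\big(W_+^{(\ell)}x_u^{(\ell)}+W_-^{(\ell)}x_l^{(\ell)}+b^{(\ell)},\,k\big).
\end{aligned}\tag{1}$$
For a class $t'\ne t$, write $f_t-f_{t'}=w\cdot x^{(m+1)}+b$. Its *relaxed margin* is $w_+\cdot x_l^{(m+1)}+w_-\cdot x_u^{(m+1)}+b$.

**Definition 3.1** (Certified radius)**.** The *certified region* $S_k$ is the set of inputs at which all denominators in Eq. (1) and all relaxed margins are positive. The *certified radius* $r_k$ is the supremum of those $\epsilon$ for which $B_p(0,\epsilon)\subseteq S_k$. We set $r_k=0$ if $0\notin S_k$.

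Every point of $S_k$ is classified as $t$. Thus $r_k$ is the radius that a perfect solver would certify at order $k$.

**Computational Model** The expansion points are part of the instance. Weights and the coefficients of $D_l,D_u$ are rational. This is exact for $c=0$, the only value our hardness proofs use. For other values, our algorithm accepts any sound rounding that keeps $D_l$ increasing and $D_u$ decreasing. An algorithm has *ratio* $C$ if it returns $\hat r$ with $\hat r\le r_k\le C\hat r$. Running times count bit operations for fixed $m$.

## 4 Geometry of the Lowest-Order Relaxation

We now take $k=1$ and assume $0\in S_1$. Proofs not given in the text are in Appendix A.

A *node* $j$ is either one of the two denominators of a hidden neuron or a relaxed margin. Its *level* is its layer, and $D_j(x)$ is its value. Put
$$g_j(x)=1-\frac{D_j(x)}{D_j(0)},\qquad \phi(g)=\frac{g}{1-g}.$$

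**Lemma 4.1.** *There are linear forms $b_j$ and weights $P_{ji}\ge0$ such that*
$$g_j=b_j+\sum_iP_{ji}\,\phi(g_i),\tag{2}$$
*where $i$ ranges over nodes of lower level. The region $S_1=\{x: g_j(x)<1\text{ for all }j\}$ is convex.*

The lemma remains true if some neurons use nondecreasing linear bounds, as in the hybrid scheme of Syrt. The results of this section and the next depend only on Eq. (2), so they cover that case too.

Define linear forms $a_j$ and positive semidefinite quadratic forms $Q_j$ by
$$a_j=b_j+\sum_iP_{ji}a_i,\qquad Q_j=a_j^2+\sum_iP_{ji}Q_i.\tag{3}$$
They are the first- and second-order Taylor terms of $\phi(g_j)$ at the origin. Let $\nu(x)=\max_j\sqrt{Q_j(x)}$. These local data control the region globally.

**Theorem 4.2** (Ellipsoidal sandwich)**.** *For every input $x$:*

*(a) if $x\in S_1$ and $-x\in S_1$, then $\nu(x)<1$;*

*(b) if $\nu(x)<1/\sqrt{2m+1}$, then $x\in S_1$.*

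The factor in (b) is asymptotically sharp, even at width one. Let $\theta_\ell=1/\lceil\sqrt{2\ell}\,\rceil$ and $\Theta_\ell=\theta_1+\dots+\theta_\ell$. Then
$$\theta_\ell\Theta_\ell\le1,\qquad \Theta_\ell/\sqrt{2\ell}\to1.\tag{4}$$
For $c=0$ we have $\sigma_u(y,1)=\phi(y)$. Let $f_t\equiv1$, and let $f_{t'}$ be a chain of neurons with zero biases and weights $\theta_1,\theta_2/\theta_1,\dots,\theta_{m+1}/\theta_m$. Its upper nodes and its margin satisfy
$$\phi(g_\ell)=\frac{\theta_\ell x}{1-\Theta_\ell x},$$
and its lower nodes are the reflections of the upper ones. Hence $\nu(x)\le|x|$, while $1/\Theta_{m+1}\notin S_1$.

## 5 Verification Approach at Order One

By convexity, a polytope lies in $S_1$ exactly when its vertices do. An $l_1$ ball is therefore decided by $2d$ evaluations of Eq. (1).

For $l_2$ and $l_\infty$ balls we use the ellipsoids. Nesterov (1998) proved that every positive semidefinite $Q$ satisfies
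$$\tfrac2\pi\,\mathrm{SDP}(Q)\le\max_{\|x\|_\infty\le1}Q(x)\le\mathrm{SDP}(Q),\tag{5}$$
where $\mathrm{SDP}(Q)=\max\{\operatorname{tr}(QX):X\succeq0,\ X_{ii}=1\text{ for all }i\}$.

**Algorithm 1** (Certified radius)

**Input:** NN $f$; expansion points; class $t$; $p\in\{2,\infty\}$
**Output:** Certified radius $\hat r$

1. Evaluate Eq. (1) at the origin. If $0\notin S_1$, return $0$.
2. Compute all $Q_j$ in one forward pass, using Eq. (3).
3. Set $U_j=\lambda_{\max}(Q_j)$ if $p=2$, and $U_j=\mathrm{SDP}(Q_j)$ if $p=\infty$.
4. Return $\hat r=\big((2m+1)\max_jU_j\big)^{-1/2}$.

**Corollary 5.1.** *Algorithm 1 has ratio $\sqrt{2m+1}$ for $l_2$ and $\sqrt{\pi(m+1/2)}$ for $l_\infty$. In particular, the ratios $\sqrt{2(m+1)}$ and $\sqrt{\pi(m+1)}$ are achievable in polynomial time.*

*Proof.* Let $\Gamma=\max_{\|x\|_p\le1}\nu(x)$. Theorem 4.2 gives
$$\frac{1}{\sqrt{2m+1}\,\Gamma}\le r_1\le\frac1\Gamma,$$
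with $1/0=\infty$. For $p=2$ we have $\max_jU_j=\Gamma^2$. For $p=\infty$, Eq. (5) gives $\Gamma^2\le\max_jU_j\le\frac\pi2\Gamma^2$. This proves the first two ratios.

Steps 1 and 2 use polynomially many arithmetic operations, on numbers of polynomial length for fixed $m$. The slack in the last two ratios allows us to round $U_j$ up and $\hat r$ down. □

The loss in Corollary 5.1 can be much smaller than the gain over linear bounds. Let $h_1,\dots,h_d$ be the rows of a Hadamard matrix, and consider the margin
$$\frac1d+\frac1d\sum_i\big(\tanh(1+h_i\cdot x)+\tanh(1-h_i\cdot x)-2\tanh1\big).$$
With $c=1$, the identity $\sum_i(h_i\cdot x)^2=d\|x\|_2^2$ gives $Q_j(x)=O(d^2\|x\|_\infty^2)$ for all $j$. Algorithm 1 therefore certifies an $l_\infty$ radius $\Omega(1/d)$. By strong concavity near $1$, any affine lower bound on $[1-d\epsilon,1+d\epsilon]$ loses $\Omega(\min\{1,d^2\epsilon^2\})$ at the midpoint. Neuron-wise linear bounds without branching thus certify only $O(d^{-3/2})$.

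## 6 Hardness of Approximation

The chain in Section 4 shows that the analysis of the ellipsoids is tight. Its radius is easy to compute, however, so a better algorithm might still exist. Our main theorem excludes this. Throughout this section, $p=\infty$.

**Theorem 6.1** (Order one)**.** *For every $\delta>0$ there is $m_0$ such that, for each fixed $m\ge m_0$, approximating $r_1$ with ratio $(1-\delta)\sqrt{\pi m}$ is NP-hard.*

The reduction replaces the chain by a tree. If a given formula is satisfiable, some input activates copies of the chain inside the tree, and the radius is at most about $1/\sqrt{2m}$. If the formula is far from satisfiable, every input is dispersed at each branching. Errors then cannot accumulate along paths, and the radius is at least about $\sqrt{\pi/2}$.

**Theorem 6.2** (Higher orders)**.** *For every fixed $k\ge2$, approximating $r_k$ with any constant ratio is NP-hard, even for $m=1$.*

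Both reductions use two classes and zero hidden biases. All hidden pre-activations are then odd functions of the input. The expansion point $c=0$ is thus the midpoint of their range on any centered ball, in line with the midpoint rule of Syrt.

**Concluding Remarks and Limitations** Our guarantees are relative to $r_k$, which may be much smaller than the true robustness radius. We treat the expansion points as given. The constant in Theorem 6.1 is sharp as $m\to\infty$; we do not determine the threshold at each small depth, and we prove no hardness for $l_2$. We have not evaluated Algorithm 1 experimentally.

## 7 Conclusion

Assuming P ≠ NP, the best polynomial-time ratio for the order-one certified $l_\infty$ radius is $(1+o(1))\sqrt{\pi m}$, and order one is the only order that admits a ratio depending on depth alone. The threshold for $l_2$ and the optimization of expansion points remain open.

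# A PROOFS

## A.1 Proof of Lemma 4.1

*Proof.* At order one, $D_l$ is increasing and affine, and $D_u$ is decreasing and affine. Nodes of level one are therefore affine in $x$.

By Eq. (1), every later node is a constant plus a nonnegative combination of the quantities $x_l=1-2/D_l$ and $-x_u=1-2/D_u$ of the previous layer. Thus each $D_j$ is an affine function of $x$ minus a nonnegative combination of earlier reciprocals $1/D_i$. Nondecreasing linear bounds preserve this form. Substituting $1/D_i=(1+\phi(g_i))/D_i(0)$ and using $g_j(0)=0$ gives Eq. (2).

The function $\phi$ is convex and increasing on $(-\infty,1)$. By induction on $\ell$, the set where all nodes below level $\ell$ satisfy $g_i<1$ is convex, and each $g_j$ of level $\ell$ is convex on it. Hence $S_1$ is convex. □

## A.2 Proof of Theorem 4.2

Fix $x$, and abbreviate $a_j=a_j(x)$ and $Q_j=Q_j(x)$.

**Outer bound (a):** We use the classical representation of rational Pick functions as resolvents.

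*Proof.* We claim that each node has a finitely supported probability measure $\mu_j$, with first and second moments $a_j$ and $Q_j$, such that
$$\frac1{1-g_j(\tau x)}=\int\frac{d\mu_j(s)}{1-s\tau}\tag{6}$$
as rational functions of $\tau$. Suppose this holds for all nodes $i$ below $j$. Then
$$\phi(g_i(\tau x))=a_i\tau+\tau^2\int\frac{s^2\,d\mu_i(s)}{1-s\tau}.$$
By Eq. (2), there are finitely many real numbers $z_n,s_n$ (none at level one) with
$$g_j(\tau x)=a_j\tau+\tau^2\sum_n\frac{z_n^2}{1-s_n\tau},\qquad\sum_nz_n^2=\sum_iP_{ji}Q_i.$$
Let
$$A=\begin{pmatrix}a_j&z^\top\\z&\operatorname{diag}(s_n)\end{pmatrix}.$$
By the Schur complement formula, the top left entry of $(I-\tau A)^{-1}$ is $1/(1-g_j(\tau x))$. The spectral theorem gives Eq. (6). The two moments are the top left entries of $A$ and $A^2$, namely $a_j$ and $Q_j$. This proves the claim.

If $\pm x\in S_1$, then the segment between them lies in $S_1$, so Eq. (6) has no pole in $[-1,1]$. All atoms of $\mu_j$ therefore lie in $(-1,1)$, and $Q_j<1$. □

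**Inner bound (b):** The following inequality accounts for one layer.

**Lemma A.1.** *Let $0\le v<1$, $e\ge0$ and $a\in\mathbb R$. Put $M=(1-v)e+a^2$ and $v'=\sqrt{v^2+2M}$. If $v'<1$, then $g=a+e$ satisfies $g<1$ and*
$$0\le(1-v')(\phi(g)-a)\le M.$$

*Proof.* The case $M=0$ is trivial. Otherwise put $w=1-v$, $\delta=v'-v$ and $u=v+\delta/2$. Then $0<\delta<w$ and $M=\delta u$. First,
$$g=a-\frac{a^2}{w}+\frac Mw\le\frac w4+u<\frac w4+v+\frac w2<1.$$
It follows that $\phi(g)-a=e+g^2/(1-g)\ge0$.

Next, using $we=M-a^2$, we have
$$(1-g)(\phi(g)-a)=e+ag=M+(v+a)e,\qquad w(e+ag)=M(1+a)-(v+a)a^2.$$
Since $1-v'=w-\delta$, these identities give
$$\begin{aligned}
F&:=(1-g)\big[M-(1-v')(\phi(g)-a)\big]\\
&=M(\delta-2a-e)+(v+a)(a^2+\delta e)\\
&=u(\delta-a)^2+(a-\delta/2)(a^2+\delta e).
\end{aligned}$$
If $a\ge\delta/2$, then $F\ge0$. If $a<\delta/2$, we use $a^2+\delta e\le M=\delta u$ to obtain $F\ge u(a^2-a\delta+\delta^2/2)\ge0$. □

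*Proof of (b).* Put $v_\ell=\sqrt{2\ell-1}\,\nu(x)$, so that $v_\ell<1$ for $\ell\le m+1$. We show by induction that every node of level at most $\ell$ satisfies
$$g_j<1,\qquad0\le(1-v_\ell)(\phi(g_j)-a_j)\le Q_j.$$
At level one, $g_j=a_j\le v_1$ and $\phi(g_j)-a_j=a_j^2/(1-a_j)$, so the claim holds.

For a node of level $\ell+1$, let $e=g_j-a_j=\sum_iP_{ji}(\phi(g_i)-a_i)\ge0$. The induction hypothesis and Eq. (3) give
$$M=(1-v_\ell)e+a_j^2\le Q_j\le\nu(x)^2.$$
Thus $v_\ell^2+2M\le v_{\ell+1}^2<1$, and Lemma A.1 gives the claim for this node. For earlier nodes, the claim persists because $v_\ell$ is nondecreasing. □

## A.3 A Gadget for Theorem 6.1

We use two known results.

- **Gap one-in-three satisfiability.** There is $\delta_0>0$ such that it is NP-hard to distinguish satisfiable one-in-three formulas (YES) from formulas in which every assignment violates at least a $\delta_0$ fraction of the clauses (NO). This follows from the PCP theorem (Arora et al., 1998) by the standard replacement of $x\vee y\vee z$ with the one-in-three clauses $(\neg x,a,b)$, $(b,y,c)$, $(c,d,\neg z)$, where $a,b,c,d$ are fresh variables.

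- **Berry–Esseen bound** (Briët et al., 2015, Theorem 4.2). There is an absolute constant $C_0$ such that, for every real vector $b$ and a uniformly random sign vector $\chi$,
$$\mathbb E|\langle b,\chi\rangle|\le\sqrt{2/\pi}\,\|b\|_2+C_0\|b\|_\infty.\tag{7}$$

To be composed over many layers, the gadget needs a fourth-moment bound and sup-norm bounds in addition to the $2/\pi$ gap. We therefore build it directly.

**Lemma A.2.** *For every $\eta>0$ there are an integer $R\geq1$ and a polynomial-time algorithm with the following property. From a formula, it computes a probability measure $\mu$ on a finite set $V$, a weight $\omega\in(0,1]$, and linear forms $\alpha_i$ on $\mathbb R^V$ and $\beta_i$ on $\mathbb R^{V'}$, indexed by $i\in I$. All data are rational, and:*

*(i) Always, $|\alpha_i(y)|\le\|y\|_\infty$, $|\beta_i(z)|\le R\|z\|_\infty$, and $\omega\sum_i\alpha_i(y)^2=\mathbb E_\mu y^2$.*

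*(ii) In the YES case, there are sign vectors $y^*,z^*$ with $\alpha_i(y^*)=\beta_i(z^*)\in\{0,1\}$ for all $i$. The value $1$ occurs exactly $1/\omega$ times.*

*(iii) In the NO case, for all $y$ and $z$,*
$$\omega\sum_i\alpha_i(y)^4\le\eta\,\mathbb E_\mu y^4,\qquad\omega\sum_i\beta_i(z)^2\le\Big(\frac2\pi+\eta\Big)\|z\|_\infty^2.$$

*Proof.* We proceed in three steps.

**Step 1: A constant gap.** Encode true by $-1$, and add a reference variable $y_0$. For a clause $u$, let $y[u]\in\mathbb R^4$ list $y_0$ and the three variables of $u$, with the signs of their literals. Let $\mu_0$ be the law of the variable in a uniformly random position of $y[u]$, for a uniformly random $u$. We discard variables that never occur.

Consider the orthogonal vectors
$$h_1=(1,-1,1,1),\quad h_2=(1,1,-1,1),\quad h_3=(1,1,1,-1),\quad h_4=(1,-1,-1,-1).$$
The first three are the satisfying patterns. Let $H$ be the $7\times4$ matrix whose rows are $h_1/4$, $h_2/4$, $h_3/4$ and four copies of $h_4/8$. Then $H^\top H=\frac14\mathrm{Id}$, so
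$$\|H\xi\|_4^4\le\|H\xi\|_2^4=\tfrac1{16}\|\xi\|_2^4\le\tfrac14\|\xi\|_4^4.$$
For $\xi\neq0$, the first inequality is strict unless $H\xi$ has a single nonzero entry, that is, unless $\xi$ is a multiple of $h_1$, $h_2$ or $h_3$.

Call $\xi=(\xi_0,\dots,\xi_3)$ *good* if $\xi_0\ne0$ and $\|\xi/\xi_0-h_s\|_\infty<1/2$ for some $s\le3$, and *bad* otherwise. The bad vectors form a closed cone. By compactness, there is $c_0>0$ such that $\|H\xi\|_4^4\le\frac{1-c_0}4\|\xi\|_4^4$ for all bad $\xi$.

Take a NO instance and any $y$. If $y_0=0$, all vectors $y[u]$ are bad. Otherwise, the signs of $y/y_0$ satisfy every clause for which $y[u]$ is good, so at least a $\delta_0$ fraction are bad. Each bad vector has $\|y[u]\|_4^4\ge y_0^4$, and each good one has $\|y[u]\|_4^4\le17y_0^4$. In both cases, the bad vectors carry at least a $\delta_0/17$ share of $\sum_u\|y[u]\|_4^4$. The operator $(B_0y)_u=Hy[u]$ therefore satisfies
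$$\mathbb E_u\|(B_0y)_u\|_4^4\le(1-c_0\delta_0/17)\,\mathbb E_{\mu_0}y^4.\tag{8}$$

**Step 2: The forms $\alpha_i$.** Choose a constant $n$ so large that $\eta_0=(1-c_0\delta_0/17)^n$ satisfies $\eta_0\le\eta$ and $4C_0\eta_0^{1/8}\le\eta$. Let $V$ and $U$ be the sets of $n$-tuples of variables and of clauses. Put
$$B=B_0^{\otimes n},\quad\mu=\mu_0^{\otimes n},\quad R=7^n,\quad I=U\times[R],\quad\omega=1/|U|,\quad\alpha_i(y)=(By)_i.$$
Give $\mathbb R^I$ the inner product $\langle b,b'\rangle=\omega\sum_ib_ib_i'$. Then $B:L_2(\mu)\to\mathbb R^I$ is an isometry.

Each block $(By)_u\in\mathbb R^R$ is $H^{\otimes n}$ applied to $4^n$ signed entries of $y$. Every entry of $H^{\otimes n}$ has absolute value at most $4^{-n}$. Hence
$$\|By\|_\infty\le\|y\|_\infty,\qquad\mathbb E_u\|(By)_u\|_\infty\le\mathbb E_\mu|y|.\tag{9}$$

In the NO case, applying Eq. (8) to one tensor factor at a time gives $\omega\sum_i\alpha_i(y)^4\le\eta_0\mathbb E_\mu y^4$. In the YES case, let $y^*$ be the $n$-th tensor power of a satisfying assignment with $y_0=1$. Each $(By^*)_u$ is then a standard basis vector, say with index $s(u)$.

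**Step 3: The forms $\beta_i$.** Let $V'=U\times\{\pm1\}^R$, and define
$$\hat z_{u,s}=\mathbb E_\chi[z(u,\chi)\chi_s],\qquad\beta(z)=BB^*\hat z.$$
Thus $\beta(z)$ is the orthogonal projection of $\hat z$ onto the range of $B$. By Eq. (9), $|\langle b,By\rangle|\le R\|b\|_\infty\mathbb E_\mu|y|$, so $\|B^*b\|_\infty\le R\|b\|_\infty$. This completes (i).

In the YES case, take $z^*(u,\chi)=\chi_{s(u)}$. Then $\hat z^*=By^*$, which gives (ii).

In the NO case, let $\|z\|_\infty\le1$ and write $b=\beta(z)=By$. Bessel's inequality gives $\mathbb E_\mu y^2=\|b\|^2\le\|\hat z\|^2\le1$. Split $y=y'+y''$, where $y'$ keeps the entries of absolute value at most $\eta_0^{-1/8}$. The fourth-moment bound and Eq. (9) give
$$\mathbb E_u\|b_u\|_\infty\le\big(\eta_0\mathbb E_\mu y'^4\big)^{1/4}+\mathbb E_\mu|y''|\le2\eta_0^{1/8}.$$
By Eq. (7),
$$\|b\|^2=\langle\hat z,b\rangle\le\mathbb E_u\mathbb E_\chi\Big|\sum_sb_{u,s}\chi_s\Big|\le\sqrt{2/\pi}\,\|b\|+2C_0\eta_0^{1/8}.$$
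Since $\sqrt{2/\pi}\,\|b\|\le\frac12(2/\pi+\|b\|^2)$, we conclude that $\|b\|^2\le2/\pi+\eta$. □

We also apply $\alpha_i$ to families $Y=(Y_v)_{v\in V}$ of vectors, coordinate by coordinate. For every positive semidefinite form $q$,
$$\omega\sum_iq(\alpha_i(Y))=\mathbb E_\mu q(Y_v),\tag{10}$$
and in the NO case
$$\omega\sum_iq(\alpha_i(Y))^2\le\eta\,\mathbb E_\mu q(Y_v)^2.\tag{11}$$
This is the Gaussian argument of Marcinkiewicz and Zygmund. Take a centered Gaussian linear functional $G$ with $\mathbb E\,G(Z)^2=q(Z)$, so that $\mathbb E\,G(Z)^4=3q(Z)^2$. Apply Lemma A.2 to $y_v=G(Y_v)$ and take expectations.

## A.4 Proof of Theorem 6.1

We construct a network from a formula and then bound its radius in the two cases.

**Parameters:** Fix a rational $\gamma\in(0,1/10)$, and put
$$K=64/\gamma^3,\qquad\eta=\gamma/(16K),\qquad\kappa=2/\pi+\eta.$$
Apply Lemma A.2 with this $\eta$. Define
$$\theta_\ell=\frac1{\max\{\lceil16R/\gamma\rceil,\lceil\sqrt{2\ell}\,\rceil\}},\qquad\Theta_\ell=\sum_{i=1}^{\ell}\theta_i,\qquad\rho_\ell=\frac{\theta_{\ell+1}}{\theta_\ell}\le1.$$
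Since $R$ depends only on $\gamma$, Eq. (4) still holds. We take $m$ large enough that $\Theta_{m+1}\ge1$.

**The tree:** Define coordinate spaces
$$\mathcal Z_1=\{0\},\qquad\mathcal Z_{\ell+1}=\mathbb R^{V'}\times(\mathcal Z_\ell)^V.$$
The network input is $x\in\mathbb R\times\mathcal Z_{m+1}$.

Take the complete $|I|$-ary tree with its root at level $m+1$ and its leaves at level $1$. Let $N$ be its number of vertices. Each vertex $w$ of level $\ell$ carries data $(\lambda_w,Z_w)\in\mathbb R\times\mathcal Z_\ell$, linear in $x$. The root carries $x$ itself. If $Z_w=(z,Y)$, then the child $wi$ carries
$$\lambda_{wi}=\beta_i(z),\qquad Z_{wi}=\alpha_i(Y).$$
Put $A_w=\theta_\ell\lambda_w$. From now on, we consider only inputs with $\|x\|_\infty\le2$. By Lemma A.2(i),
$$\|Z_w\|_\infty\le\|x\|_\infty,\qquad|A_w|\le\gamma/8.$$

**The network:** Each vertex of level $\ell\le m$ is a neuron in layer $\ell$. The root is the output $f_{t'}$, and $f_t\equiv1$. All other biases and all expansion points are zero.

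A leaf $w$ has pre-activation $A_w$. A vertex $w$ of level $\ell+1$ receives each child with weight $\omega\rho_\ell$. It also needs the linear form
$$L_w=A_w-\omega\rho_\ell\sum_iA_{wi}.$$
We transmit this form through a private chain of $\ell$ neurons. The first has pre-activation $\xi L_w$, consecutive ones are joined with weight $1$, and the last enters $w$ with weight $1/\xi$. The upper relaxation of this chain contributes exactly
$$\frac{L_w}{1-\ell\xi L_w}=L_w+\zeta_w,\qquad\zeta_w=\frac{\ell\xi L_w^2}{1-\ell\xi L_w}.$$
Let $\Lambda\ge1$ be a rational bound on all $|L_w|$ for $\|x\|_\infty\le2$. Choose $\zeta=\gamma/(8KN^2)$ and $\xi=\zeta/(2m\Lambda^2)$. Then all upper denominators in the chains are positive, and $0\le\zeta_w\le\zeta$. For fixed $m$ and $\gamma$, the construction takes polynomial time.

All weights after the first layer are nonnegative, and $\sigma_l(y,1)=-\sigma_u(-y,1)$. Hence the lower denominators at $x$ equal the upper denominators at $-x$. Let $g_w$ be the upper pre-activation of $w$. Its denominator is $2(1-g_w)$, and the relaxed margin is $1-g_{\mathrm{root}}$. Thus a centered ball of radius at most $2$ lies in $S_1$ exactly when $g_w<1$ on it for all $w$.

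Put $e_w=g_w-A_w$ and $\psi(g)=\phi(g)-g=g^2/(1-g)$. Leaves have $e_w=0$, and at level $\ell+1$,
$$e_w=\zeta_w+\omega\rho_\ell\sum_i\big(e_{wi}+\psi(g_{wi})\big).\tag{12}$$

**YES case:** We show that $r_1\le1/\Theta_{m+1}$.

*Proof.* Define $Z_1^*=0$ and $Z^*_{\ell+1}=\big(z^*,(y_v^*Z_\ell^*)_{v\in V}\big)$. Let $\epsilon=1/\Theta_{m+1}$ and $x=\epsilon(1,Z^*_{m+1})$, so that $\|x\|_\infty=\epsilon$. Call a vertex of level $\ell$ *active* if its data are $\epsilon(1,Z_\ell^*)$. The root is active. By Lemma A.2(ii), each active vertex other than a leaf has exactly $1/\omega$ active children.

Suppose $x\in S_1$. Then all terms in Eq. (12) are nonnegative. For an active $w$ of level $\ell+1$, keeping only the active children gives
$$g_w\ge\theta_{\ell+1}\epsilon+\omega\rho_\ell\sum_{wi\text{ active}}\big(\phi(g_{wi})-\theta_\ell\epsilon\big)=\omega\rho_\ell\sum_{wi\text{ active}}\phi(g_{wi}).$$
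Since $\phi$ is increasing, induction shows that every active vertex of level $\ell$ satisfies
$$g_w\ge\frac{\theta_\ell\epsilon}{1-\Theta_{\ell-1}\epsilon},$$
where $\Theta_0=0$. At the root, the right side equals $1$. This contradicts $x\in S_1$. □

**NO case:** We show that $r_1\ge\epsilon:=\sqrt{(1-5\gamma)/\kappa}$. Note that $\epsilon<2$.

*Proof.* Write $w'\prec w$ if $w'$ is a proper descendant of $w$. Let $P_{ww'}\le1$ be the product of the edge weights between them. Define
$$q_w=\sum_{w'\prec w}P_{ww'}A_{w'}^2,\qquad s_w=\sum_{w'\prec w}P_{ww'}q_{w'}^2.$$
At level $\ell$, these are functions $q_\ell(Z_w)$ and $s_\ell(Z_w)$. The function $q_\ell$ is a positive semidefinite form, and $s_\ell$ is a nonnegative combination of squares of such forms. Both vanish for $\ell=1$.

We first bound $q_\ell$. By Eq. (10),
$$q_{\ell+1}(z,Y)=\rho_\ell\Big(\theta_\ell^2\,\omega\sum_i\beta_i(z)^2+\mathbb E_\mu q_\ell(Y_v)\Big).\tag{13}$$
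Lemma A.2(iii) and induction give $q_\ell(Z)\le\kappa\,\theta_\ell\Theta_{\ell-1}\|Z\|_\infty^2$. By Eq. (4),
$$q_\ell(Z)\le1-5\gamma\qquad\text{whenever }\|Z\|_\infty\le\epsilon.\tag{14}$$

Next we prove the estimate that removes the dependence on depth:
$$s_\ell(Z)\le2\eta\,q_\ell(Z)\qquad\text{whenever }\|Z\|_\infty\le\epsilon.\tag{15}$$
Assume it at level $\ell$. Using Eq. (11), then Eqs. (14) and (15), and finally Eq. (13), we obtain
$$\begin{aligned}
s_{\ell+1}(z,Y)&=\omega\rho_\ell\sum_i(q_\ell^2+s_\ell)(\alpha_i(Y))\\
&\le\eta\rho_\ell\,\mathbb E_\mu(q_\ell^2+s_\ell)(Y_v)\\
&\le\eta(1+2\eta)\rho_\ell\,\mathbb E_\mu q_\ell(Y_v)\le2\eta\,q_{\ell+1}(z,Y).
\end{aligned}$$

We also need a scalar bound. If $|A|\le\gamma/8$ and $0\le e\le1-2\gamma$, then
$$\psi(A+e)\le(1+\gamma)A^2+Ke^2.\tag{16}$$
For $e\ge\gamma/8$, the left side is at most $1/\gamma\le Ke^2$. For $e<\gamma/8$, the Cauchy–Schwarz inequality gives
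$$\psi(A+e)\le\frac{(A+e)^2}{1-\gamma/4}\le\frac{A^2}{1-\gamma/2}+\frac{e^2}{\gamma/4},$$
which also implies Eq. (16).

Now fix $x$ with $\|x\|_\infty\le\epsilon$. We prove by induction on the level that
$$0\le e_w\le(1+2\gamma)q_w+2N\zeta.\tag{17}$$
Together with Eq. (14) and $2N\zeta\le\gamma$, this implies $e_w\le1-2\gamma$, and hence $g_w<1$.

Eq. (17) holds at the leaves. Suppose it holds at all $w'\prec w$. Then Eq. (16) applies to these vertices, and $e_{w'}^2\le8q_{w'}^2+8N^2\zeta^2$. Unrolling Eq. (12) and using Eq. (15), we get
$$\begin{aligned}
0\le e_w&\le N\zeta+\sum_{w'\prec w}P_{ww'}\psi(A_{w'}+e_{w'})\\
&\le N\zeta+(1+\gamma)q_w+8Ks_w+8KN^3\zeta^2\\
&\le(1+\gamma+16K\eta)q_w+2N\zeta.
\end{aligned}$$
Since $16K\eta=\gamma$, this is Eq. (17). The whole ball therefore lies in $S_1$. □

**The gap:** The NO bound divided by the YES bound is
$$\Theta_{m+1}\sqrt{\frac{1-5\gamma}{2/\pi+\eta}}.$$
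As $\gamma\to0$, the square root tends to $\sqrt{\pi/2}$. For fixed $\gamma$, we have $\Theta_{m+1}/\sqrt{2m}\to1$. Choosing first $\gamma$ and then $m_0$ makes the gap exceed $(1-\delta)\sqrt{\pi m}$ for all $m\ge m_0$. An algorithm with that ratio would distinguish the two cases. □

## A.5 Proof of Theorem 6.2

Håstad (2001) proved the following for every $\delta>0$. Given equations $x_ax_bx_c=\chi$ over $\{\pm1\}$, each in three distinct variables, it is NP-hard to distinguish whether some assignment satisfies at least a $1-\delta$ fraction of them, or every assignment satisfies at most a $1/2+\delta$ fraction.

*Proof.* Fix $C>2$ and take $\delta=1/(4C^3)$. For a system of $n$ equations, let $\Phi(x)$ be the average of $\chi x_ax_bx_c$. This cubic form is multilinear, so it attains its maximum over a cube at a vertex. In the first case, $\Phi\ge8(1-2\delta)\ge4$ somewhere in $B_\infty(0,2)$. In the second, $\Phi\le2\delta C^3=1/2$ throughout $B_\infty(0,C)$.

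For each equation and each of the four sign vectors $s$ with $s_1s_2s_3=1$, create a neuron with expansion point zero and pre-activation
$$y_s=\xi(s_1x_a+s_2x_b+s_3x_c).$$
Connect it to $f_t$ with weight $\chi/(8n\xi^3)$. Give $f_t$ the bias $1$, and set $f_{t'}\equiv0$.

For $k\ge2$, both $\sigma_l(y,k)$ and $\sigma_u(y,k)$ equal $y-y^3/3+O(y^4)$ near zero. Moreover,
$$\sum_sy_s=0,\qquad\sum_sy_s^3=24\,\xi^3x_ax_bx_c.$$
On $B_\infty(0,C)$, the relaxed margin is therefore $1-\Phi(x)+O(\xi)$, with an implied constant depending only on $C$ and $k$.

Choose a rational constant $\xi>0$ so that this error is below $1/4$ and all denominators are positive on that ball. Then $r_k\le2$ in the first case and $r_k\ge C$ in the second. Since $C$ is arbitrary, the theorem follows. □
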